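\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\makeatletter
\renewcommand\paragraph{\@startsection{paragraph}{4}{\z@}%
  {1.5ex \@plus .5ex \@minus .2ex}{.7ex \@plus .2ex}%
  {\normalfont\normalsize\bfseries}}
\makeatother

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Ab}{Ab}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Ballot metrics with swap graphs and coordinates]{Ballot metrics with swap graphs and coordinates:
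Rigidity and the top-heavy classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Duchin and Tapp showed that the Kendall tau and Spearman footrule distances between ballots each have two exact descriptions, as an $L^1$ distance in coordinates and as the path metric of a sparse graph. We ask which other distances on complete rankings have both, assuming that candidates are treated symmetrically and that each edge swaps two candidates. If every neighbor swap costs $1$ and no swap is cheaper, only convex combinations of the two classical distances qualify. More generally, we list all solutions that are {\em top-heavy}: a swap costs at least as much as each neighbor swap it spans, and no neighbor swap costs more than the top one. Apart from terms involving only the top two places, they are built from pairwise comparisons, positional scores, and the first choices that drive an instant-runoff count. All of them extend to partial ballots with both descriptions intact. We also show that a Kendall distance with positive nonincreasing position weights embeds isometrically in $L^1$, or has negative type, exactly when the weights are completely monotone.
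\end{abstract}

\maketitle

\section{Introduction}

Many tools for describing an election begin with a distance between rankings. Consensus rankings, voter blocs, and measures of polarization all depend on that choice, and the literature offers a great many distances to choose from. Duchin and Tapp \cite{DT} recently built a framework for learning electoral structure around two of them. Their head-to-head distance $d_H$ extends Kendall tau, and their Borda distance $d_B$ extends half the Spearman footrule. Each has a {\em coordinate embedding}, which turns a profile into a point cloud in $L^1$. Each also has a sparse {\em graph realization}, which expresses a distance as the cheapest way to edit one ballot into another.

Were these two geometries a choice, or were they forced? In this paper we take the two properties as requirements and solve for the distance. There is ample room for other answers. Any positive prices on the $\binom m2$ swaps of two positions give a sparse graph on the rankings of $m$ candidates, and such prices are commonly used to make the top of a ballot matter more than the bottom. Coordinates, for their part, could be arbitrary functions of the ballot.

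We find that the requirements are very restrictive in combination. When all neighbor swaps have the same price and no swap is cheaper, they leave only the segment from $d_H$ to $d_B$. When the top of the ballot may matter more, a third geometry appears, whose coordinates record the voter's first choice from each set of candidates. Averaged over a profile, the three kinds of coordinates give the pairwise margins used by Condorcet methods, the positional tallies used by scoring rules, and the round-by-round tallies used by instant runoff. No voting rule is mentioned in the hypotheses.

To be precise, a {\em swap metric} is a metric on complete ballots that is invariant under renaming candidates and is the path metric of a weighted graph of swaps. It is {\em ordered} if each swap costs at least as much as every neighbor swap that it spans. It is {\em top-heavy} if, in addition, no neighbor swap costs more than the swap of first and second place. All embeddings in this paper are isometric.

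\subsection{Contributions}

\begin{itemize}
\item {\bf Rigidity of the two classical geometries.} Suppose that neighbor swaps cost $1$ and no swap is cheaper. Then a swap metric embeds in $L^1$ if and only if it equals $\theta d_H+(1-\theta)d_B$ for some $\theta\in[0,1]$. The weaker requirement of negative type gives the same answer (Theorem~\ref{T:rigid}).
\item {\bf Structure for arbitrary prices.} Every swap metric that embeds in $L^1$ becomes ordered after renumbering the positions (Theorem~\ref{T:line}). It then has an embedding in which each coordinate is a monotone function of the set ranked above a single candidate (Theorem~\ref{T:contour}).
\item {\bf Classification.} Our main result lists all top-heavy swap metrics that embed in $L^1$ (Theorem~\ref{T:main}). For neighbor swaps alone, with positive nonincreasing prices, both embeddability and negative type are equivalent to complete monotonicity of the prices (Theorem~\ref{T:cm}).
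\item {\bf Partial ballots.} Every ordered swap metric that embeds in $L^1$ extends to partial ballots with both a coordinate embedding and a sparse graph realization (Theorem~\ref{T:partial}). The extension uses a general form of pessimistic scoring, and it contains the constructions of \cite{DT} for $d_H$ and $d_B$ on partial ballots.
\end{itemize}

\subsection{Related work}

\paragraph{Ranking metrics}
Kemeny \cite{Kemeny} characterized pairwise disagreement by axioms that prescribe which rankings lie between which others. We leave betweenness unspecified. Diaconis and Graham \cite{DG} compared Kendall tau with the footrule, and Fagin et al.\ \cite{Fagin} extended the comparison to rankings with ties. Petersen and Tenner \cite{PT} realized half the footrule by weighted swaps. The closest work is \cite{DT}, which gives both descriptions of $d_H$ and $d_B$ on partial ballots and raises the question of which distances have sparse graph realizations. It does not give a converse.

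\paragraph{Weighted swaps}
Position-weighted distances were proposed by Kumar and Vassilvitskii \cite{KV}, Can \cite{Can}, and Farnoud and Milenkovic \cite{FM12,FM14}. Our swap metrics are the weighted transposition distances of the last two papers. The shortest paths for monotone neighbor-swap prices were found in \cite{FM14}; we include a short proof where we need them.

\paragraph{Distances from choices}
Comparing preferences through their choices from menus goes back at least to Klamler \cite{Klamler} and to Baldiga and Green \cite{BG}. Nishimura and Ok \cite{NO} and Aveni, Crippa, and Principi \cite{ACP} study the resulting {\em top-difference} distances. Thus the third geometry is already known, as is its kinship with weighted Kendall distances. Our contribution is to derive it from the two requirements and to rule out competitors.

\paragraph{Embeddings and kernels}
The use of convex cuts to study embeddings of graphs goes back to Djokovi\'c \cite{Djokovic}; see \cite{DL} for the general theory. Roth and Winkler \cite{RW} showed that negative type and hypercube embeddability coincide for unweighted bipartite graphs. In our problem the weights are unknown, and so are the geodesics. Kravaris \cite{Kravaris} studies embeddings of the symmetric group with distortion allowed. Jiao and Vert \cite{JV15,JV18} showed that Kendall tau gives positive definite kernels and constructed weighted versions. Theorem~\ref{T:cm} answers the corresponding question for shortest-path weightings with nonincreasing prices.

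\section{Swap metrics and coordinate embeddings}

Fix a set $\C$ of $m\ge3$ candidates. Let $S_m$ be the set of complete ballots, written as lists from most to least preferred, and let $\Ab_\sigma(a)$ be the set of candidates that $\sigma$ ranks above $a$. We abbreviate $A\cup\{x\}$ to $A+x$ and $A\setminus\{x\}$ to $A-x$. A {\em swap} exchanges the candidates in two positions, and it is a {\em neighbor swap} if the positions are consecutive. A sequence of ballots is a {\em geodesic} if the distances between consecutive terms add up to the distance between its ends.

\subsection{The two requirements}

\begin{definition}[\textbf{Swap metrics}]
A metric $d$ on $S_m$ is a {\em swap metric} if it is invariant under renaming the candidates and any two ballots are joined by a geodesic of swaps. Such a metric is determined by its {\em costs} $c(i,j)$, the distances between ballots that differ by a swap of positions $i$ and $j$. Put
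$$w_p=c(p,p+1)\quad(1\le p\le m-1),\qquad t_p=c(p,p+2)-w_p-w_{p+1}\quad(1\le p\le m-2).$$
We call $t_p$ the {\em toll} for jumping over position $p+1$. The metric is {\em ordered} if $c(i,j)\ge w_p$ whenever $i\le p<j$. It is {\em top-heavy} if it is ordered and $w_1\ge w_p$ for all $p$.
\end{definition}

\begin{definition}[\textbf{Embeddings}]
A {\em coordinate embedding} of a finite metric space is an isometric map into $(\R^N,\|\cdot\|_1)$ for some $N$. The metric has {\em negative type} if
\begin{equation}\label{E:neg}
\sum_{\sigma,\tau}\mu(\sigma)\mu(\tau)\,d(\sigma,\tau)\le0\qquad\text{for all real $\mu$ with }\sum_\sigma\mu(\sigma)=0.
\end{equation}
\end{definition}

We use the following standard facts \cite{DL,Schoenberg}. A finite metric has a coordinate embedding if and only if it is a nonnegative combination of {\em cuts} $|f(\sigma)-f(\tau)|$, where $f$ takes values in $\{0,1\}$. Such a metric has negative type. Negative type is equivalent to the existence of a map $\Phi$ into Euclidean space with $d(\sigma,\tau)=\|\Phi(\sigma)-\Phi(\tau)\|_2^2$. It is also equivalent to the kernel $e^{-\lambda d}$ being positive semidefinite for every $\lambda>0$.

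\subsection{Coordinates from tests}

\begin{definition}[\textbf{Contour tests}]
A {\em contour test} consists of a candidate $a$ and a family $\D$ of subsets of $\C-a$ that is closed under taking subsets, contains $\emptyset$, and omits $\C-a$. A ballot $\sigma$ {\em passes} if $\Ab_\sigma(a)\in\D$.
\end{definition}

Each row of the following table describes a collection of contour tests. The function named on the left is half the number of those tests on which two ballots differ.

\begin{center}
\begin{tabular}{lll}
\toprule
Function & Test & Taken over all\\
\midrule
$F_j$, \ $1\le j\le m-1$ & $a$ is in the top $j$ & $a$\\
$H_k$, \ $2\le k\le m-1$ & $a$ is in the top $k$ and above $b$ & $a\ne b$\\
$R_r$, \ $2\le r\le m$ & $a$ is the first choice from the menu $M$ & $a\in M$, $|M|=r$\\
$E_v$, \ $0\le v\le m-1$ & $a$ is first, or is second behind a member of $V$ & $a\notin V$, $|V|=v$\\
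\bottomrule
\end{tabular}
\end{center}

\begin{example}
Kendall tau is $d_H=H_{m-1}=R_2$, with costs $2(j-i)-1$ for $i<j$. Half the footrule is $d_B=F_1+\dots+F_{m-1}$, with costs $j-i$. Other nonnegative combinations of the $F_j$ replace Borda points by other positional scores. The function $H_k$ is the head-to-head distance of \cite{DT} between the ballots truncated to length $k$. The function $R_r$ counts the menus of size $r$ from which the two ballots choose differently.
\end{example}

The classification will involve the following lists, where $2\le k\le m-1$:
$$(\mathrm A_k)\quad d_H,\ H_k,\ F_1,\dots,F_k;\qquad\qquad(\mathrm B)\quad R_2,\dots,R_m,\ E_0,\dots,E_{m-1}.$$

\subsection{Graph realizations}

The {\em promotion path} from $\sigma$ to $\tau$ raises the first choice of $\tau$ to the top by neighbor swaps, then raises the second choice of $\tau$ to second place, and so on.

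\begin{proposition}\label{P:realize}
A metric that is a nonnegative combination of functions from a single list $(\mathrm A_k)$ or $(\mathrm B)$ is a swap metric with a coordinate embedding. The promotion path is a geodesic for every $R_r$.
\end{proposition}

\begin{proof}
The tests supply the coordinates. It remains to join $\sigma$ to $\tau$ by swaps so that no test in the list changes twice.

For $(\mathrm A_k)$ and $\sigma\ne\tau$, we find a swap after which every test that has changed has its value at $\tau$. This suffices by induction on $d_H$. If two neighbors, both below position $k$, are ordered differently in $\tau$, swap them. Only tests of $d_H$ change.

Otherwise the candidates below position $k$ are in their $\tau$-order, and we use the swap chosen in \cite{DT} for $d_B$. Let $j$ be the first position whose occupant $b$ sits higher in $\tau$. Let $i<j$ be the last earlier position whose occupant $a$ sits lower in $\tau$; it exists because the positions before $j$ cannot all be correctly filled. The candidates strictly between are in their final positions, so $\tau$ places $b$ at or above $i$ and $a$ at or below $j$. Swapping $a$ and $b$ therefore changes tests of $d_H$ and of $F_1,\dots,F_k$ only to their final values.

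Consider a test ``$x$ is in the top $k$ and above $y$.'' If it switches off, then one of its two conditions has switched off, and that condition fails at $\tau$. If it switches on, then $x$ is $b$ or one of the candidates in between, so $x$ is also in the top $k$ of $\tau$. Either the pair $x,y$ has just been reversed, or $x=b$ has just entered the top $k$ and $y$ was below $b$ in the sorted tail. In both cases $\tau$ ranks $x$ above $y$, as required.

For $(\mathrm B)$, follow the promotion path. A step can change the first choice from $M$ only if $M$ avoids all candidates already placed, and then the new choice is that of $\tau$. So no test of any $R_r$ changes twice. If $\sigma$ begins with $ab$ and $\tau$ begins with $xy$, then up to repetition the top two places run through
$$ab,\ ay\quad(x=a);\qquad ab,\ ba,\ by\quad(x=b);\qquad ab,\ ax,\ xa,\ xy\quad(x\ne a,b).$$
Unless $y=b$ in the last case, each candidate moves monotonically among the statuses first, second, and lower, and stays behind the same candidate while second. Then no test of any $E_v$ changes twice. In the exceptional case the steps $abx\to axb\to xab\to xba$ are consecutive. We replace them by a single swap, after which the top two places change only once along the path.
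\end{proof}

\section{What coordinates force on the graph}

Throughout this section, $d$ is a swap metric of negative type and $d=\|\Phi(\cdot)-\Phi(\cdot)\|_2^2$. The {\em displacement} of a step $\sigma\to\sigma'$ is $\Phi(\sigma')-\Phi(\sigma)$. We have
$$2\bigl\langle\Phi(\sigma')-\Phi(\sigma),\,\Phi(\tau')-\Phi(\tau)\bigr\rangle=d(\sigma,\tau')+d(\sigma',\tau)-d(\sigma,\tau)-d(\sigma',\tau').$$
Thus inner products of displacements are invariant under renaming, and the steps of a geodesic have pairwise orthogonal displacements.

We will also use the {\em parity inequality}. Fix a ballot and a set of at least two positions. Then the total distance from the ballot to its even rearrangements on those positions is at most the total distance to its odd rearrangements. This is \eqref{E:neg} with $\mu$ equal to the sign of the rearrangement.

\subsection{The positions lie on a line}

Let $\T$ be a tree on the positions such that $c(i,j)$ is at least the cost of each edge on the tree path from $i$ to $j$. Any minimum spanning tree has this property. If $d$ is ordered, we take $\T$ to be the path $1,2,\dots,m$.

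\begin{lemma}\label{L:tree}
Performing the swaps along distinct edges of $\T$, in any order, gives a geodesic.
\end{lemma}

\begin{proof}
Let $g$ be the resulting permutation of positions. Each successive swap merges two cycles, so the cycles of $g$ are the components of the forest formed by the chosen edges.

Fix $\theta>0$ and delete from $\T$ the $q$ chosen edges of cost greater than $\theta$. This leaves $q+1$ parts, and every swap between different parts costs more than $\theta$. Suppose a sequence of swaps producing $g$ has fewer than $q$ swaps between parts. Then some proper nonempty union of parts is invariant under $g$. But a deleted edge joins that union to its complement, and the ends of this edge lie in one cycle of $g$, a contradiction. So every sequence producing $g$ has at least $q$ swaps of cost greater than $\theta$. Integrating over $\theta$ proves the claim.
\end{proof}

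Two vertex-disjoint edges of $\T$ generate a $4$-cycle of ballots. The squared norm of the alternating sum of their images under $\Phi$ equals the total $d$-length of the four sides minus that of the two diagonals. By Lemma~\ref{L:tree} this is zero, and adjacent sides are orthogonal. So the four images form a {\em rectangle}.

Now take a path in $\T$, temporarily call its positions $1,\dots,r$, and freeze the candidates elsewhere. Because of the rectangles, the displacement of the step $(A,x,y,\dots)\to(A,y,x,\dots)$ does not depend on the order within the set $A$ or on the order after $x$ and $y$. Call it $U(A;x,y)$, so that $U(A;y,x)=-U(A;x,y)$. Invariance under renaming gives a useful rule: if a renaming fixes the label $(A;x,y)$ and sends $(A';x',y')$ to $(A';y',x')$, then $U(A;x,y)$ and $U(A';x',y')$ are orthogonal.

\begin{lemma}\label{L:cost}
Along any path $1,\dots,r$ of $\T$, with $w_p$ and $t_p$ defined from this numbering,
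$$c(1,r)=\sum_{p=1}^{r-1}w_p+\sum_{p=1}^{r-2}t_p\qquad\text{and}\qquad0\le t_p\le\min(w_p,w_{p+1}).$$
\end{lemma}

\begin{proof}
Let the occupants be $a,z_1,\dots,z_{r-2},b$, and put $Z_i=\{z_1,\dots,z_{i-1}\}$. Exchange $a$ and $b$ by moving $a$ to the end and then moving $b$ to the front. The total displacement is
\begin{equation}\label{E:disp}
\gamma+\sum_{i=1}^{r-2}(\alpha_i+\beta_i),\qquad\alpha_i=U(Z_i;a,z_i),\quad\gamma=U(Z_{r-1};a,b),\quad\beta_i=U(Z_i;z_i,b).
\end{equation}
By Lemma~\ref{L:tree}, the $\alpha_i$ together with $\gamma$ are pairwise orthogonal, and so are the $\beta_i$ together with $\gamma$. For $i<j$, the renaming $z_j\leftrightarrow b$ gives $\alpha_i\perp\beta_j$, and the renaming $z_j\leftrightarrow a$ gives $\beta_i\perp\alpha_j$. Hence
$$c(1,r)=w_{r-1}+\sum_{i=1}^{r-2}\|\alpha_i+\beta_i\|_2^2.$$
The same vectors $\alpha_i,\beta_i$ occur when we exchange $a$ and $b$ in $(Z_i,a,z_i,b,\dots)$. That exchange gives $c(i,i+2)=w_{i+1}+\|\alpha_i+\beta_i\|_2^2$, so $\|\alpha_i+\beta_i\|_2^2=w_i+t_i$. This proves the formula.

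Both $3$-cycles on positions $p,p+1,p+2$ have length $w_p+w_{p+1}$, so the parity inequality says that $t_p\ge0$. The two ways to exchange positions $p$ and $p+2$ by three neighbor swaps give the upper bounds.
\end{proof}

A {\em one-way path} is a sequence of neighbor swaps in which no candidate moves both up and down.

\begin{theorem}[Line structure]\label{T:line}
A swap metric of negative type becomes ordered after renumbering the positions. For an ordered swap metric of negative type,
\begin{equation}\label{E:cost}
c(i,j)=\sum_{p=i}^{j-1}w_p+\sum_{p=i}^{j-2}t_p\quad(i<j),\qquad0\le t_p\le\min(w_p,w_{p+1}),
\end{equation}
and every one-way path is a geodesic.
\end{theorem}

\begin{proof}
We show that $\T$ is a path. Suppose that a position $o$ has three neighbors $p_1,p_2,p_3$, joined to it by edges of costs $u_1,u_2,u_3$. Let $t_{ij}=c(p_i,p_j)-u_i-u_j$, and put $W=u_1+u_2+u_3$ and $Q=t_{12}+t_{13}+t_{23}$. Among rearrangements of these four positions, the six transpositions have total length $3W+Q$. By Lemma~\ref{L:tree}, the six $4$-cycles have total length $6W$, and the six $3$-cycles that move $o$ have total length $4W$.

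It remains to consider the three double transpositions and the two $3$-cycles fixing $o$. Let branch $i$ be the component of $\T-o$ containing $p_i$. Under each of these five permutations, every branch $i=1,2,3$ loses one candidate and gains one. In a sequence of swaps producing the permutation, let $n_i\ge1$ count the swaps with exactly one position in branch $i$. By Lemma~\ref{L:cost}, the sequence costs at least $\sum n_iu_i$, plus $t_{ij}$ for each swap between branches $i$ and $j$. If $n_i=1$, the unique such swap exchanges the candidate that branch $i$ loses with the one it gains.

The double transposition exchanging $p_i$ and $p_j$ costs at least $W+t_{ij}$. This is clear if $n_i$ or $n_j$ exceeds $1$, since $t_{ij}\le\min(u_i,u_j)$. Otherwise the earliest swap counted by $n_i$ or $n_j$ exchanges two candidates that are still in those branches, and it pays the toll.

A $3$-cycle fixing $o$ costs more than $W$. Indeed, if all $n_i=1$, then the earliest counted swap exchanges candidates between two of the three branches, and each ends in the branch of the other. This does not happen in a $3$-cycle.

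So the even rearrangements have total length greater than $4W+(3W+Q)+2W$, while the odd ones have total length $9W+Q$. This contradicts the parity inequality. Hence $\T$ is a path, numbering along it makes $d$ ordered, and \eqref{E:cost} is Lemma~\ref{L:cost}.

Finally, give position $p$ the score $s_p=w_p+\dots+w_{m-1}$, with $s_m=0$. Let $d_s=\sum_pw_pF_p$, which is half the $L^1$ distance between score vectors. By \eqref{E:cost} we have $d\ge d_s$ on swaps, and hence everywhere. Along a one-way path every score is monotone, so the length of the path equals the $d_s$-distance between its ends.
\end{proof}

\subsection{When the tolls can change}

\begin{proposition}\label{P:tolls}
Let $d$ be an ordered swap metric of negative type, and let $2\le p\le m-2$.
\begin{enumerate}
\item[(a)] If $t_{p-1}>t_p$, then $w_g=t_{g-1}$ for every $g>p$.
\item[(b)] If $t_{p-1}<t_p$, then $w_g=t_g$ for every $g<p$.
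\end{enumerate}
\end{proposition}

\begin{proof}
Numbering the positions from the bottom turns (b) into (a), so assume $t_{p-1}>t_p$. Let $\sigma=(a,\dots,x,y,\dots,b)$ have $x,y$ in positions $p,p+1$, and obtain $\tau$ by exchanging $x$ with $y$ and $a$ with $b$. Write
$$d(\sigma,\tau)=w_p+\sum_{g=1}^{m-1}w_g+e,\qquad Q=\sum_{g=1}^{m-2}t_g.$$
We bound the excess $e$ from above using $\Phi$ and from below using the graph.

\smallskip
{\em Upper bound.} Let $Z$ be the set of candidates between $a$ and $x$. First swap $x$ and $y$, with displacement $u=U(Z+a;x,y)$. Then exchange $a$ and $b$, with displacement $v$ given by \eqref{E:disp}. Thus $d(\sigma,\tau)=w_p+c(1,m)+2\langle u,v\rangle$. The renaming $x\leftrightarrow y$ shows that $u$ is orthogonal to every term of $v$ except possibly the four in which $x$ or $y$ moves. The same $u$ and the same four terms occur when we reverse the block $axyb$ in the ballot $(Z,a,x,y,b,\dots)$. Writing $\ell$ for the distance from that ballot to a rearrangement of the block, we get
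$$d(\sigma,\tau)-c(1,m)=\ell(byxa)-c(p-1,p+2).$$
The blocks $ybax$, $byax$, $byxa$, $ybxa$ form a rectangle, so
$$\ell(byxa)=\ell(byax)+\ell(ybxa)-\ell(ybax).$$
Put $L=w_{p-1}+2w_p+w_{p+1}$. A one-way path gives $\ell(ybax)=L$, and the paths
$$axyb\to abyx\to bayx\to byax,\qquad axyb\to ayxb\to yaxb\to ybxa$$
both have length $L+t_p$. So $\ell(byxa)\le L+2t_p$, and therefore
\begin{equation}\label{E:excess}
e\le Q-t_{p-1}+t_p<Q.
\end{equation}

{\em Lower bound.} Take a geodesic of swaps from $\sigma$ to $\tau$. Let $n_g$ count the swaps that cross {\em gap} $g$, between positions $g$ and $g+1$. By \eqref{E:cost}, each crossing of gap $g$ costs $w_g$, and each swap crossing both $g$ and $g+1$ costs a further $t_g$. We have $n_p\ge2$ and all $n_g\ge1$. Call a gap {\em tight} if $n_g=1$. The swap crossing a tight gap exchanges $a$ and $b$, with $a$ above $b$ at all earlier times and below $b$ at all later times. Hence one swap crosses all the tight gaps.

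If no gap is tight, then $e\ge\sum_{g\ne p}w_g\ge\sum_{g<p}t_g+\sum_{g>p}t_{g-1}=Q$, contradicting \eqref{E:excess}. So let $i\le j$ be the first and last tight gaps. Then
$$e\ge e_0:=\sum_{g<i,\ g\ne p}w_g+\sum_{i\le g<j}t_g+\sum_{g>j,\ g\ne p}w_g.$$
We estimate $e_0$ using $w_g\ge t_g$ in the first sum and $w_g\ge t_{g-1}$ in the last. If $i<p<j$, this gives $e_0\ge Q$, again a contradiction. So $j<p$ or $i>p$.

We claim that $e\ge e_0+t_p$. If $n_p\ge3$, or if a swap crosses gap $p$ together with an adjacent gap, then we pay $w_p$, $t_{p-1}$, or $t_p$ beyond $e_0$, and the claim holds. Otherwise exactly two swaps cross gap $p$, both of them neighbor swaps, and each of $a,x,y,b$ crosses it once. Suppose $j<p$. The swap across the tight gaps takes place above gap $p$, so $b$ crosses gap $p$ before $a$ does. Thus the first crossing exchanges $b$ with $x$, and the second exchanges $y$ with $a$. The occupant of position $p+1$ must change from $y$ to $b$ before these crossings, from $x$ to $y$ between them, and from $a$ to $x$ after them. So $n_{p+1}\ge3$, and we pay $w_{p+1}\ge t_p$ beyond $e_0$. If $i>p$, the mirror argument gives $n_{p-1}\ge3$, and we pay $w_{p-1}\ge t_{p-1}>t_p$. This proves the claim.

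If $i>p$, then $e_0\ge Q-t_p$ and so $e\ge Q$, which is impossible. Therefore $j<p$ and
$$e\ge Q-t_{p-1}+t_p+\sum_{g>p}(w_g-t_{g-1}).$$
The terms of the last sum are nonnegative, and \eqref{E:excess} forces them all to vanish.
\end{proof}

\begin{theorem}[Rigidity]\label{T:rigid}
Let $d$ be a swap metric in which every neighbor swap costs $1$ and no swap costs less. The following are equivalent: {\rm(i)} $d$ has a coordinate embedding; {\rm(ii)} $d$ has negative type; {\rm(iii)} $d=\theta d_H+(1-\theta)d_B$ for some $\theta\in[0,1]$.
\end{theorem}

\begin{proof}
Only (ii)$\Rightarrow$(iii) needs proof. The metric is ordered, so its tolls lie in $[0,1]$. If two consecutive tolls differed, Proposition~\ref{P:tolls} would make the smaller one equal to $1$. So all tolls have a common value $\theta$, and $c(i,j)=(j-i)+\theta(j-i-1)$. By Proposition~\ref{P:realize}, $\theta d_H+(1-\theta)d_B$ is a swap metric, and it has the same costs.
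\end{proof}

\section{What the graph forces on coordinates}

When a metric is a positive combination of cuts, no cut can change twice along a geodesic. Theorem~\ref{T:line} supplies geodesics that do not depend on the costs, and these are enough to identify the cuts.

\subsection{Contour tests suffice}

\begin{lemma}\label{L:cuts}
Suppose that $f:S_m\to\{0,1\}$ is nonconstant and changes at most once along each one-way path. Then one of the following holds: $f$ or $1-f$ is the indicator of a contour test; $f$ depends only on the highest-ranked member of some menu; or $f$ depends only on the lowest-ranked member of some menu.
\end{lemma}

\begin{proof}
Call $(A;x,y)$ a {\em pivot}, with {\em winner} $x$ and {\em loser} $y$, if $f(A,x,y,B)=1$ and $f(A,y,x,B)=0$, where $B$ is the set of remaining candidates. This does not depend on the orders within $A$ and $B$, because two disjoint neighbor swaps form a one-way path. We establish four facts.

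\smallskip
{\em (1) If $(A;x,y)$ is a pivot and $\Ab_\tau(x)\subseteq A\subseteq\Ab_\tau(y)$, then $f(\tau)=1$. If instead $\Ab_\tau(y)\subseteq A\subseteq\Ab_\tau(x)$, then $f(\tau)=0$.}

In the first case, order $A$ and $B$ as in $\tau$. Then $\tau$ interleaves the lists $(A,y)$ and $(x,B)$, with $x$ above $y$. So there is a one-way path from $(A,y,x,B)$ to $\tau$ that begins by swapping $y$ and $x$. The function changes at that step and cannot change again. The second case is symmetric.

\smallskip
{\em (2) No candidate is both a winner and a loser.}

Suppose $(A;x,y)$ and $(A';y,z)$ are pivots. Fact (1) assigns both values to $(x,\dots,y)$ if $z=x$, to $(z,x,\dots,y)$ if $z\in A$, and to $(y,\dots,x,z)$ otherwise.

\smallskip
{\em (3) Suppose $(A;x,y)$ and $(A';x',y')$ are pivots that are {\rm disjoint}, meaning that $x,y,x',y'$ are distinct. Then the statements $x'\in A$, $y'\in A$, $x\in A'$, $y\in A'$ are all true or all false.}

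Place $x,y'$ in the top two positions and $x',y$ in the bottom two. If $y'\in A$ or $x\in A'$, we can order the top two so that $\Ab(x)\subseteq A$ and $\Ab(y')\subseteq A'$. If $x'\notin A$ or $y\notin A'$, we can order the bottom two so that $A\subseteq\Ab(y)$ and $A'\subseteq\Ab(x')$. By (1) we cannot do both. So either of $y'\in A$, $x\in A'$ implies both of $x'\in A$, $y\in A'$. Exchanging the pivots gives the converse.

\smallskip
{\em (4) Let $(A;x,y)$ be a pivot and let $z\ne x,y$. Then one of the following is a pivot:}
\begin{align*}
&(A;x,z),\quad(A+z;x,y),\quad(A;z,y)&&\text{if }z\notin A;\\
&(A-z+x;z,y),\quad(A-z;x,y),\quad(A-z+y;x,z)&&\text{if }z\in A.
\end{align*}

Consider ballots that begin with $A-z$, followed by $x,y,z$ in some order. By (1), $f$ is $1$ at $xzy$ and $0$ at $yzx$. So it drops somewhere along $xzy,zxy,zyx,yzx$, and also somewhere along $xzy,xyz,yxz,yzx$. These give the two lines.

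\smallskip
By (2), the winner--loser pairs form a bipartite graph. If no two pivots are disjoint, then all have the same winner or all have the same loser. Replacing $f$ by $1-f$ if necessary, assume all have winner $a$. Then $f$ is unchanged by neighbor swaps not involving $a$ and never increases when $a$ moves down. So $f$ is the indicator of a contour test.

Otherwise there are two disjoint pivots. Call such a pair {\em low} if the statements in (3) are all false. Reversing all ballots preserves one-way paths and exchanges the two alternatives in (3), so we may assume that there is a low pair. Let $M$ be the set of all winners and losers.

Take any low pair $(A;x,y)$, $(A';x',y')$. Apply (4) to the first pivot with $z=x'$. Facts (2) and (3) exclude two options, so $(A;x',y)$ is a pivot. Similarly $z=y'$ shows that $(A;x,y')$ is a pivot. These two form a low pair, and the same reasoning shows that $(A;x',y')$ is a pivot.

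Any pivot $(A'';x'',y'')$ is disjoint from at least one of the four pivots just found at $A$. We claim that they form a low pair. If not, then $x'',y''\in A$, and (4) shows that one of
$$(A-x''+x;x'',y),\qquad(A-x'';x,y),\qquad(A-x''+y;x,x'')$$
is a pivot. The first violates (3) against $(A;x',y')$, since $x''\in A$ and $y\notin A$. The second violates (3) against $(A'';x'',y'')$, since $A-x''$ contains $y''$ but not $x''$. The third violates (2). This proves the claim.

It follows that $A\cap M=\emptyset$. It also follows that every pivot belongs to a low pair, so the same conclusion holds for every pivot. Thus a neighbor swap can change $f$ only if it changes the first choice from $M$. The ballots with a given first choice from $M$ are connected by neighbor swaps, as one sees by raising that candidate to the top. So $f$ depends only on this choice.
\end{proof}

\begin{theorem}[Contour coordinates]\label{T:contour}
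Every ordered swap metric with a coordinate embedding can be written as
\begin{equation}\label{E:contour}
d(\sigma,\tau)=\sum_{a\in\C}\delta_a\bigl(\Ab_\sigma(a),\Ab_\tau(a)\bigr),\qquad\delta_a(X,Y)=\sum_{\D}\lambda_{a,\D}\,\bigl|1_\D(X)-1_\D(Y)\bigr|,
\end{equation}
where $(a,\D)$ ranges over contour tests and the coefficients $\lambda_{a,\D}\ge0$ are invariant under renaming.
\end{theorem}

\begin{proof}
Write $d$ as a positive combination of nonzero cuts. Theorem~\ref{T:line} shows that Lemma~\ref{L:cuts} applies to each of them. Suppose a cut depends only on the first choice from $M$. Its average over renamings within $M$ is a multiple of the indicator that two ballots choose differently from $M$. That indicator is half the sum of the cuts of the contour tests ``$a$ is first in $M$,'' for $a\in M$. Last choices are handled in the same way, using the tests ``$a$ is not last in $M$.'' Averaging the whole combination over all renamings leaves $d$ unchanged and gives \eqref{E:contour}.
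\end{proof}

\subsection{Distances seen by one candidate}

Fix a representation \eqref{E:contour}. A neighbor swap changes the sets above exactly two candidates, who contribute equally by invariance. So adding an element to a set of size $p-1$ has $\delta_a$-length $w_p/2$. Since the tests are monotone, $\delta_a$ is additive along chains of sets. A swap of positions $p$ and $p+2$ now shows that exchanging one element of a set of size $p$ has $\delta_a$-length $t_p$.

\begin{lemma}\label{L:delta}
If $X,Y\subseteq\C-a$ have sizes $i\le j$ and $|X\setminus Y|=1$, then
$$\delta_a(X,Y)=\frac12\sum_{i<p\le j}w_p+\min_{i\le p\le j}t_p.$$
\end{lemma}

\begin{proof}
Let $\rho_a$ be the shortest-path distance on subsets of $\C-a$ generated by additions, removals, and exchanges, with the lengths just found. Then $\delta_a\le\rho_a$. A swap moves the sets above two candidates along chains, and it makes one exchange for each candidate in between. By \eqref{E:cost}, the lengths of these moves add up to the cost of the swap. Following a geodesic of swaps, we obtain $d(\sigma,\tau)\ge\sum_a\rho_a(\Ab_\sigma(a),\Ab_\tau(a))$. Every pair of sets occurs for some $\sigma,\tau$, so comparison with \eqref{E:contour} gives $\delta_a=\rho_a$.

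A walk from $X$ to $Y$ pays $\frac12\sum_{i<p\le j}w_p$ for its net growth. If it has no removal, it must make an exchange at a size in $[i,j]$, and one exchange at any such size is enough. If it has a removal, then it has one from a size $p\in[i,j+1]$. That removal and a compensating addition cost $w_p$, which by \eqref{E:cost} is at least $\min_{i\le q\le j}t_q$.
\end{proof}

\section{The classification}

\subsection{Top-heavy metrics}

\begin{theorem}[Classification]\label{T:main}
A top-heavy swap metric on $S_m$, $m\ge3$, has a coordinate embedding if and only if it is a nonnegative combination of
\begin{enumerate}
\item[$(\mathrm A_k)$] $d_H$, $H_k$, and $F_1,\dots,F_k$, for a single $k$ with $2\le k\le m-1$; or of
\item[$(\mathrm B)$] $R_2,\dots,R_m$ and $E_0,\dots,E_{m-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
These combinations have coordinate embeddings, so we prove the converse. If $t_{p-1}<t_p$ for some $p$, then Proposition~\ref{P:tolls}(b) and \eqref{E:cost} give
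$$w_1=t_1\le\dots\le t_{p-1}<t_p\le w_p,$$
contrary to top-heaviness. So the tolls are nonincreasing. If they all equal $\theta$, then $d$ has the same costs as $\theta d_H+\sum_p(w_p-\theta)F_p$. The latter is a swap metric by Proposition~\ref{P:realize}, so the two are equal and we are in case $(\mathrm A_{m-1})$.

Otherwise there is a $k$ with $2\le k\le m-2$ such that
$$t_1=\dots=t_{k-1}>t_k,\qquad t_j=w_{j+1}\quad\text{for all }j\ge k,$$
where the second statement is Proposition~\ref{P:tolls}(a). Consider a test $(a,\D)$ with positive coefficient in \eqref{E:contour}. If $Z$ lies on a $\delta_a$-geodesic between $X$ and $Y$, and $1_\D(X)=1_\D(Y)$, then $1_\D(Z)$ has the same value. We use this to show that the test belongs to $(\mathrm B)$ when $k=2$ and to $(\mathrm A_k)$ when $k\ge3$. The tests defining each function in the lists form a single orbit under renaming, so this will finish the proof.

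First suppose that $\D$ has a member of size at least $k$, and let $Y$ be a maximal such member. For any $b\in\C-a$ outside $Y$, Lemma~\ref{L:delta} and $t_{|Y|}=w_{|Y|+1}$ show that $Y+b$ lies between $\{b\}$ and $Y$. As $Y+b\notin\D$, we get $\{b\}\notin\D$. We have shown:
\begin{equation}\label{E:simplex}
\text{if $\D$ has a member of size at least $k$, then $\D$ consists of all subsets of some $Y$.}
\end{equation}
Such a test asks whether $a$ is the first choice from $\C\setminus Y$. When $k=2$, every other $\D$ consists of $\emptyset$ and some singletons, so it is a test of some $E_v$. This is case $(\mathrm B)$.

Now let $k\ge3$. Take $A\subseteq\C-a$ with $|A|\le k-3$, and distinct $b,x,y\in\C-a$ outside $A$. Since $t_{|A|+1}=t_{|A|+2}$, Lemma~\ref{L:delta} shows that both $A+x$ and $A+x+b$ lie between $A+b$ and $A+x+y$. Therefore
\begin{align}
A+b\in\D\ \text{ and }\ A+x+y\in\D&\quad\Longrightarrow\quad A+x+b\in\D,\label{E:r1}\\
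A+b\notin\D\ \text{ and }\ A+x\in\D&\quad\Longrightarrow\quad A+x+y\in\D.\label{E:r2}
\end{align}
If $\D$ contains no singleton, it is a test of $F_1$.

Suppose $\D$ contains some singleton but omits $\{b\}$. Then no member contains $b$. By \eqref{E:r2} with $A=\emptyset$ and closure under subsets, $\D$ contains every other singleton. Repeated use of \eqref{E:r2} shows that it contains every set of size at most $k-1$ that avoids $b$. If it has no larger member, it is a test of $H_k$. If it has one, then by \eqref{E:simplex} it consists of all sets avoiding $b$, and it is a test of $d_H$.

Finally, suppose $\D$ contains every singleton. Since $\C-a\notin\D$, statement \eqref{E:simplex} shows that all members have size at most $k-1$. Let $j$ be the largest size for which $\D$ contains every set of that size. By \eqref{E:r1}, any member of size $j+1$ remains a member when one of its elements is exchanged. One such member would thus give all of them, so there is none. Hence $\D$ is a test of $F_{j+1}$, with $j+1\le k$.
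\end{proof}

\begin{remark}
The proof shows that the costs of a top-heavy solution are determined by $w_1,\dots,w_{m-1}$, the toll $t_1$, and the integer $k$. So at most $m$ continuous parameters remain from the original $\binom m2$. Also, the hypotheses concern only complete ballots, and yet the head-to-head distance between truncated ballots appears in the answer as $H_k$.
\end{remark}

\subsection{Weighted Kendall distances}

Given positive $w_1,\dots,w_{m-1}$, let $K_w$ be the path metric in which only neighbor swaps are allowed, at these costs. Put $\nabla w_p=w_p-w_{p+1}$. The sequence is {\em completely monotone} if $\nabla^jw_p\ge0$ whenever $j\ge0$ and $p+j\le m-1$. Newton's interpolation formula gives
\begin{equation}\label{E:newton}
w_p=\sum_{r=2}^m\beta_r\binom{m-p-1}{r-2},\qquad\beta_r=\nabla^{r-2}w_{m-r+1}.
\end{equation}
By Pascal's rule, complete monotonicity is equivalent to having all $\beta_r\ge0$.

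\begin{theorem}\label{T:cm}
If $w_1\ge\dots\ge w_{m-1}>0$, then $K_w=\sum_r\beta_rR_r$, and the following are equivalent: {\rm(i)} $K_w$ has a coordinate embedding; {\rm(ii)} $K_w$ has negative type; {\rm(iii)} $w$ is completely monotone.
\end{theorem}

\begin{proof}
We first recall why the promotion path is a geodesic. Along any path of neighbor swaps, each set $\Ab(a)$ changes by additions and removals. Charge $w_p/2$ for a step between sizes $p-1$ and $p$, so that the charges add up to the length of the path. Since $w$ is nonincreasing, a removal followed by an addition can be cancelled or performed in the opposite order at no greater charge. So a cheapest walk from $X$ to $Y$ goes up to $X\cup Y$ and then down. The promotion path does this for every candidate at once.

The same path is a geodesic for each $R_r$, and a neighbor swap at $p$ has $R_r$-length $\binom{m-p-1}{r-2}$. Summing \eqref{E:newton} along the path gives $K_w=\sum_r\beta_rR_r$, whatever the signs of the $\beta_r$. Hence (iii)$\Rightarrow$(i)$\Rightarrow$(ii).

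For (ii)$\Rightarrow$(iii), we isolate one menu by the inclusion--exclusion familiar from random utility theory \cite{Falmagne}. Fix a menu $M$ and distinct $x,y\in M$, and define a signed measure of total mass zero by
$$\mu=\sum_{\C\setminus M\ \subseteq\ A\ \subseteq\ \C-x-y}(-1)^{|A\cap M|}\Bigl([A,x,y,\dots]-[A,y,x,\dots]\Bigr).$$
Here the brackets are unit masses at two ballots that differ only in the order of $x$ and $y$. Push $\mu$ forward by the first choice from a menu $N$. The difference in parentheses becomes $[x]-[y]$ if $x,y\in N$ and $A\cap N=\emptyset$, and it vanishes otherwise. The alternating sum over $A$ is therefore $[x]-[y]$ for $N=M$ and zero for all other $N$. So the left side of \eqref{E:neg} equals $-2\beta_{|M|}$, which gives $\beta_{|M|}\ge0$.
\end{proof}

\begin{example}
The prices $m-p$, $1/p$, and $q^p$ with $0<q<1$ are completely monotone, so each has an exact coordinate embedding. For $m=4$, the prices $(3,2,1)$ give $K_w=R_2+R_3$. The prices $(2,2,1)$ give $K_w=R_2+R_3-R_4$. This metric has no coordinate embedding, and $e^{-\lambda K_w}$ fails to be positive semidefinite for some $\lambda>0$.
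\end{example}

\section{Partial ballots}

Let $\Omega_m$ be the set of complete and top-truncated ballots, with a ballot of length $m-1$ identified with its completion. The shortcut ballot graph $\G_m^+$ of \cite{DT} has an edge for each swap of two ranked candidates and for each extension of a ballot by one name. The basic ballot graph $\G_m$ keeps the extensions and only the neighbor swaps.

\begin{theorem}[Pessimistic extension]\label{T:partial}
Let $d$ be an ordered swap metric with a coordinate embedding, and put $s_p=w_p+\dots+w_{m-1}$. Weight $\G_m^+$ by charging $c(i,j)$ for a swap of positions $i,j$ and $s_p/2$ for adding or deleting a $p$th name. Let $\bar d$ be the resulting path metric.
\begin{enumerate}
\item[(a)] The metric $\bar d$ agrees with $d$ on complete ballots and has a coordinate embedding. If neighbor swaps suffice to realize $d$, then $\G_m$ suffices to realize $\bar d$.
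\item[(b)] Let $d_s$ be half the $L^1$ distance between score vectors, where position $p$ earns $s_p$ and unranked candidates earn $0$. Then $d_s\le\bar d\le2d_s$.
\end{enumerate}
\end{theorem}

\begin{proof}
For an unranked candidate $a$, set $\Ab_\sigma(a)=\C-a$. Then \eqref{E:contour} defines a nonnegative combination of cuts on $\Omega_m$ that extends $d$. Call it $\tilde d$. A swap changes the sets $\Ab(a)$ just as it would on a complete ballot. Adding a $p$th name shrinks one set from size $m-1$ to size $p-1$. So $\tilde d$ agrees with the edge weights, and $\tilde d\le\bar d$.

For the reverse inequality we use the waypoints of \cite{DT}. Form $\sigma'$ by appending to $\sigma$ the candidates ranked only by $\tau$, in their $\tau$-order, and form $\tau'$ symmetrically. For a candidate $a$ ranked only by $\tau$,
$$\Ab_\sigma(a)\supseteq\Ab_{\sigma'}(a)\supseteq\Ab_{\tau'}(a)=\Ab_\tau(a).$$
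The situation is symmetric for a candidate ranked only by $\sigma$. For all others, the set can change only between $\sigma'$ and $\tau'$. Since $\delta_a$ is additive along chains, $\sigma,\sigma',\tau',\tau$ is a $\tilde d$-geodesic. Its outer legs are realized by extension edges, each of which affects a different candidate.

For the middle leg, complete $\sigma'$ and $\tau'$ by a common suffix. This does not change their distance. Join the completions by a $d$-geodesic of swaps, using neighbor swaps if these suffice. A candidate in the suffix contributes zero to the total distance, so it contributes zero at every step. Since all $w_p$ are positive, it never moves. Deleting the suffix gives the required path from $\sigma'$ to $\tau'$. Thus $\tilde d=\bar d$, proving (a).

Applying this construction to $\sum_pw_pF_p$ shows that $d_s$ is the path metric of $\G_m^+$ with the same extension weights and with swap weights $s_i-s_j$ for $i<j$. By \eqref{E:cost} we have $s_i-s_j\le c(i,j)\le2(s_i-s_j)$, which proves (b).
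\end{proof}

When all $w_p=1$, the extension weight is $(m-p)/2$ and we recover both graph realizations of \cite{DT}. For completely monotone prices we obtain further geometries on their basic ballot graph. Each coordinate there asks whether a ballot counts for candidate $a$ when $M$ is the set of continuing candidates, and an exhausted ballot counts for no one. If every $\beta_r$ is positive, the centroid of a bloc records the share of its votes that each candidate receives in every possible round of an instant-runoff count.

\section{Conclusion}

Asking for both a swap graph and coordinates goes a long way toward determining a ballot metric. With equally priced neighbor swaps and none cheaper, the two geometries of Duchin and Tapp are the endpoints of all that is possible. Among top-heavy metrics, the solutions are the pairwise and positional mixtures $(\mathrm A_k)$ and the first-choice family $(\mathrm B)$. The latter gives a natural setting in which to look for voter blocs in elections decided by transfers.

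Several questions remain. Theorems~\ref{T:line} and~\ref{T:contour} also constrain metrics whose most expensive neighbor swaps lie only in the interior of the ballot, but we have not listed those solutions. Theorem~\ref{T:partial} constructs one extension to partial ballots and does not classify all extensions. Finally, sparse graphs built from moves other than swaps may support further geometries.

\end{document}
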